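\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sign}}
\begin{document}

\title{Deep ReLU Programming at Unbounded Depth Is PLS-Hard\\ under Inverse-Polynomial Parameter Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small random perturbations of a linear program make the simplex algorithm run in polynomial time. We ask whether they also help to find a local minimum of a feed-forward ReLU network, and give a negative answer when the depth is unbounded. Every PLS problem can be encoded in a network of polynomial size $M$ such that all local minima still encode solutions after every weight and bias, including the zero weights, is changed arbitrarily by up to $M^{-17}$. Hence no algorithm has polynomial smoothed complexity unless PLS can be solved in randomized polynomial time. Without any complexity assumption, there are networks of depth $L$ and starting points from which every descent method, including the Deep ReLU Simplex algorithm with any pivot rule, needs $M^{\Omega(L)}$ steps after every such perturbation. Conversely, an algorithm that may choose a perturbation of size $\sigma$ itself can find an exact local minimum on a cube in time $(M/\sigma)^{O(L)}$. Under an exponential-time hypothesis for PLS, this linear growth of the exponent is optimal.
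\end{abstract}

\section{Introduction}
\subsection{Feed-forward ReLU neural networks}
A fully connected network with $L$ hidden layers of widths $n_1,\dots,n_L$ and parameters $\theta=(W_l,b_l)_{l=1}^{L+1}$ computes $f_\theta:\R^{n_0}\to\R$ by
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\relu(z_l),\qquad f_\theta(x)=z_{L+1}.
\]
The entries of $z_1,\dots,z_L$ are the \emph{arguments} of the neurons. We write $\|\cdot\|$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. For $M\ge100$, we say that $\theta$ has \emph{size at most $M$} if $M$ bounds the number of parameters, their absolute values, and the product
\[
\prod_{l=1}^{L+1}\max(1,\|W_l\|).
\]
Such a network is $M$-Lipschitz whatever its depth, so none of our lower bounds comes from exploding gradients. A \emph{$\gamma$-perturbation} of $\theta$ changes each weight and bias by at most $\gamma$. Zero weights may be changed too, so every neuron can leak into every neuron of the next layer.

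\subsection{Smoothed deep ReLU programming}
Hinz and van de Geer \cite{HG} introduced \emph{deep ReLU programming}, the search for a local minimum of $f_\theta$, and extended the simplex algorithm to it. Their DRLSimplex algorithm descends along the edges of the affine regions. They showed that independent continuous noise in the biases makes a network regular almost surely. For regular networks, pivot steps are cheap and local optimality of a vertex can be tested on $2n_0$ axes. On the number of steps, they observed only that the exponential worst case of linear programming is inherited.

For linear programs, that worst case does not survive noise. Spielman and Teng \cite{ST} proved that the shadow vertex rule takes polynomially many steps in expectation once the data are perturbed by Gaussians of inverse-polynomial standard deviation. Noise also helps in non-convex problems. Local Max-Cut is complete for the class PLS of polynomial local search problems \cite{JPY}, yet its smoothed complexity is at most quasi-polynomial, and polynomial on complete graphs \cite{ER,ABPW,GGM}. This suggests three questions.
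\begin{itemize}
\item Does the noise that makes a network regular also make its local minima easy to find?
\item Is there a pivot rule for DRLSimplex with polynomial smoothed complexity?
\item How does the difficulty depend on the depth?
\end{itemize}
In the \emph{smoothed problem}, an adversary chooses $\theta$ of size at most $M$, and independent $N(0,\sigma^2)$ noise is added to every parameter. The algorithm has to find a local minimum of the resulting function with probability at least $1/2$. For algorithms with finite input, the noise is rounded to polynomially many bits. The domain is either $\R^{n_0}$, as in \cite{HG}, or the cube $X=[-3,3]^{n_0}$. Our lower bounds hold for both.

\subsection{Main results}
\begin{theorem}\label{thm:pls}
From an instance of any PLS problem one can compute in polynomial time a network $\theta$ of polynomial size $M$, whose depth and input dimension grow with the instance, with the following property. For every $M^{-17}$-perturbation $\theta'$, the function $f_{\theta'}$ attains its minimum, and a solution of the instance can be read off from the signs of any point within distance $1/15$ of a local minimum of $f_{\theta'}$.

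Consequently, unless all PLS problems can be solved in randomized polynomial time, the smoothed problem for networks of unbounded depth cannot be solved in time polynomial in $M$ and $1/\sigma$.
\end{theorem}

The next result is unconditional. A \emph{descent path} from $x^0$ is a polygonal path that starts at $x^0$ and on which the objective never exceeds its value at $x^0$. The iterates of DRLSimplex form such a path under every pivot rule, also if long steps across many regions are allowed.

\begin{theorem}\label{thm:paths}
There are absolute constants $c>0$ and $L_0$ such that the following holds for every $L\ge L_0$ and infinitely many $M$, the smallest of which is polynomial in $L$. There are a network $\theta$ of size at most $M$ with at most $L$ hidden layers and a point $x^0$ such that, for every $M^{-17}$-perturbation $\theta'$, every descent path from $x^0$ to a local minimum of $f_{\theta'}$ has at least $M^{cL}$ segments.
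\end{theorem}

Both theorems hold for every small perturbation. They therefore apply also to the \emph{backward error problem}: given $\theta$ and $\sigma\in(0,1]$, find a $\sigma$-perturbation $\theta'$ together with an exact local minimum of $f_{\theta'}$ on $X$. For this problem we determine the role of depth.

A PLS instance with $N$-bit costs is solved by $2^N$ improvement steps. \emph{Hypothesis (E)} states that for some PLS problem and some $\delta>0$, no randomized algorithm runs in time $2^{\delta N}$ times a polynomial in the instance length. Its black-box analogue is a theorem of Aldous \cite{Aldous}.

\begin{theorem}\label{thm:tight}
Consider networks of size at most $M$ with at most $L$ hidden layers.
\begin{enumerate}
\item[(a)] A deterministic algorithm solves the backward error problem in time $(M/\sigma)^{O(L)}$ times a polynomial in the input length.
\item[(b)] Under Hypothesis (E) there is $c'>0$ such that, for every sufficiently large fixed $L$, neither the backward error problem nor the smoothed problem can be solved in time $O((M/\sigma)^{c'L})$.
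\end{enumerate}
\end{theorem}

Part (a) does not give an upper bound for the smoothed problem, where the algorithm has no control over the noise.

The difficulty in proving the lower bounds is the following. On $X$ the function has polynomial range, so it can decrease by an inverse-polynomial amount only polynomially often. A hard instance must therefore rely on differences in value that are far smaller than the noise in a single weight. We show that depth protects such differences. An inactive neuron outputs exactly zero, and this erases whatever has leaked into it. We use this to make the leaked noise decay faster than the signal, layer after layer.

\subsection{Notation and structure}
For $p\in\R^n$, let $[p]\in\{0,1\}^n$ indicate the positive entries of $p$. We write $A=B\pm\epsilon$ for $|A-B|\le\epsilon$. Local minima need not be strict.

Section~\ref{sec:analysis} constructs the hard networks. Section~\ref{sec:alg} describes the algorithm of Theorem~\ref{thm:tight}(a), and Section~\ref{sec:discussion} treats first layer training and earlier work. The longer proofs are in Appendix~\ref{app}.

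\section{Mathematical Analysis}\label{sec:analysis}
Throughout this section $\theta$ has size at most $M$ and $\theta'$ is a $\gamma$-perturbation of $\theta$, where
\[
\gamma=M^{-17},\qquad \Delta=M^{-10},\qquad \kappa=M^{-4}.
\]

\subsection{Perturbed networks and slopes}
Fix a point $x$ and a direction $d$ with $\|d\|\le1$. For small $\epsilon>0$, the activation pattern of the perturbed network at $x+\epsilon d$ does not depend on $\epsilon$. The words \emph{active} and \emph{inactive} refer to this pattern. Imposing it on the unperturbed network gives an affine map, called a subjective network in \cite{HG}.

Let $Q$ be an affine function of the outputs of one layer. Its \emph{slope} $\partial Q$ is its derivative along $d$ in this subjective network. Its right derivative along $d$ in the perturbed network is denoted by $\dot Q$. Values, as opposed to derivatives, refer to the unperturbed network at $x$ unless stated otherwise.

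\begin{lemma}\label{lem:perturb}
\begin{enumerate}
\item[(a)] The perturbation changes every argument, and the network output, by at most $\Delta\max(1,\|x\|/3)$. In particular, for $x\in X$, a neuron with argument above $\Delta$ is active and one with argument below $-\Delta$ is inactive.
\item[(b)] If $Q$ is the output of a neuron or of the network, then $|\partial Q|\le M$, $|\dot Q|\le2M$ and $\dot Q=\partial Q\pm\Delta$.
\end{enumerate}
\end{lemma}

\subsection{Priority blocks}\label{sec:priority}
Fix $m\ge1$ and put $T=m+3$, $\beta=1/(40m)$ and $a=\beta/(T+1)$. Suppose that a \emph{front network} computes a \emph{guide} $G$ and a family of \emph{channels} $e$, with $G\ge0$ and $e\ge-9/2$ on $X$. Its last layer has one neuron $\relu(G+5)$ and one neuron $\relu(e+5)$ per channel. Each channel has a \emph{level} in $\{1,\dots,T\}$ and a \emph{window} $[0,H]$ with $H\in\{2,\infty\}$.

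We append $T$ blocks of two layers each, starting from $e^0=e$ and $A_0=G$. Block $j$ has two neurons $u,v$ for each channel of level at least $j$:
\[
u=\relu(e^{j-1}-ja),\qquad
\begin{cases}
v=\relu(2-2ja-u),\quad e^j=2-ja-v&\text{if }H=2,\\
v=\relu(1+u),\quad e^j=v-1+ja&\text{if }H=\infty.
\end{cases}
\]
Thus $e^j$ is $e$ clipped to $[ja,H-ja]$. Two further neurons form an accumulator:
\[
w^j=\relu\big(\relu(1+\kappa A_{j-1})\big),\qquad A_j=w^j+\sum_{e\text{ of level}\ge j}e^j.
\]
The network output is $A_T$. On $X$ the accumulator neurons have arguments at least $1$, and
\begin{equation}\label{eq:f}
f_\theta=\text{const}+\kappa^TG+\sum_{j=1}^T\kappa^{T-j}\sum_{e\text{ of level}\ge j}e^j .
\end{equation}
All weight matrices inside the blocks have norm at most $1$, and the biases there are bounded by a constant. So the size bound $M$ can be fixed before $\kappa$. Since $m\le M/2$, we have $a\ge M^{-3}>2\Delta$.

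A channel is \emph{open} at $x$ if $e\in[0,H]$, and \emph{closed} otherwise. It is \emph{wide open} if $e\in[\beta,H-\beta]$. The next lemma says that the order of priorities in \eqref{eq:f} survives the perturbation, although $\kappa^T$ may be exponentially smaller than $\gamma$.

\begin{lemma}\label{lem:priority}
Let $x\in X$, $\|d\|\le1$ and $k\in\{0,\dots,T\}$. Assume that
\begin{enumerate}
\item[(i)] either $k\ge1$ and some channel of level $k$ is wide open, or $k=0$ and $\partial G\le-1/8$;
\item[(ii)] every open channel of level at least $k$ has $\partial e\le-1/8$.
\end{enumerate}
Then $f_{\theta'}$ has negative right derivative at $x$ along $d$.
\end{lemma}

\subsection{Descent systems}
Let $B\ge2$ be a power of two. A \emph{descent system} with $m$ digits in base $B$ consists of a successor map and a potential,
\[
S:\{0,1\}^n\to\{0,1\}^n,\qquad V:\{0,1\}^n\to\{0,\dots,B^m-1\},
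\]
such that $V(S(y))<V(y)$ whenever $S(y)\ne y$. Number the digits of $V$ from $1$ (least significant) to $m$. For $1\le k<B$, let $V_{\ell k}(y)\in\{0,1\}$ indicate that digit $\ell$ is at least $k$.

We require that $S$ and the bits $V_{\ell k}$ are computed by a circuit of NOR gates with unbounded fan-in, whose depth is at most an absolute constant and whose size is at most a fixed power of $Bm$. Then the \emph{adjacency bit} $\chi(y,y')$ has such a circuit too. It equals $1$ if $y\neq y'$ and one of the two states is the successor of the other.

A PLS instance provides an initial feasible solution and a circuit $\Gamma$ with gates of fan-in two. The circuit tests feasibility, computes an $N$-bit cost, and returns a cheaper neighbour, or its own input if that is locally optimal. Let $g$ be the number of inputs and gates of $\Gamma$.

\begin{lemma}\label{lem:normal}
If $B>g$ and $B^{m-2}\ge2^N$, one can construct in time polynomial in $Bm$ a descent system with $m$ digits in base $B$ in which every fixed point of $S$ contains a solution of the instance.
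\end{lemma}

\subsection{Embedding a descent system}\label{sec:embedding}
The input $x=(p,q,t)\in\R^n\times\R^n\times\R$ consists of two registers and a slider. It represents the state
\[
Y(x)=[p]\ \text{ if }t<0,\qquad Y(x)=[q]\ \text{ if }t\ge0 .
\]
The front network uses the functions
\begin{gather*}
|\xi|=2\relu(\xi)-\xi,\qquad \varphi_r(\xi)=\relu(\xi-r)+\relu(-\xi-r),\\
\pi(\xi)=\relu(10\xi+\tfrac12)-\relu(10\xi-\tfrac12).
\end{gather*}
It feeds the entrywise roundings $\pi(p)$ and $\pi(q)$ into the circuits, realizing a NOR gate as $\relu(1-\text{sum of inputs})$. This yields numbers $S_i(p)$, $S_i(q)$, $V_{\ell k}(p)$, $V_{\ell k}(q)$ and $\chi$ in $[0,1]$. A value $\xi$ is carried through a layer as $\relu(\xi+5)-5$. On $X$ all carried values are at least $-9/2$, so the carrying neurons are active.

With $\alpha_\ell=12-4\ell/m\in[8,12)$, the channels are as follows.
\begin{center}\small
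\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Channel&Window&Level\\\hline
$\omega=-\frac14+\sum_{i=1}^{n_0}\varphi_{5/2}(x_i)$&$[0,\infty]$&$m+3$\\
$\psi^p_i=\frac14-\frac t2-|p_i|$ and $\psi^q_i=\frac14+\frac t2-|q_i|$&$[0,\infty]$&$m+2$\\
$\nu=\frac14-|t|-\chi$&$[0,\infty]$&$m+1$\\
$e_{\ell k}=-1+\relu\big(2-\alpha_\ell t-40(1-V_{\ell k}(p))\big)$&$[0,2]$&$\ell$\\
$\qquad\quad{}+\relu\big(2+\alpha_\ell t-40(1-V_{\ell k}(q))\big)$&&\\\hline
\end{tabular}
\end{center}
We call $\omega$, $\psi^p_i$, $\psi^q_i$ and $\nu$ \emph{barriers}, and the $e_{\ell k}$ \emph{digit channels}. With $\tau=\pi(t)$, the guide is
\begin{gather*}
G=\tfrac18|t|+2\sum_{i=1}^{n_0}\varphi_{9/5}(x_i)+F(p,q,\tau)+F(q,p,1-\tau),\\
F(p,q,\tau)=\sum_{i=1}^n\Big(\relu\big(4-q_i-8(1-S_i(p))-8\tau\big)+\relu\big(4+q_i-8S_i(p)-8\tau\big)\Big).
\end{gather*}

The barriers keep $x$ bounded, keep the register in use away from zero, and let the slider pass the middle only between adjacent states. The guide writes the successor into the other register and pushes the slider towards the middle. There the digit channels pull it to the side of lower potential. More significant digits are open on wider ranges of $t$, so the leading digit that changes always has control.

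The front network has constant depth, bounded weights and width polynomial in $Bm$. Hence there are absolute constants $L_1$ and $C$ such that the whole network has at most $2m+L_1$ hidden layers and size at most $M=(Bm)^C$.

\begin{theorem}\label{thm:embed}
For every $\gamma$-perturbation $\theta'$ of this network, $f_{\theta'}(x)\to\infty$ as $\|x\|\to\infty$. If $x$ is a local minimum of $f_{\theta'}$ on $\R^{n_0}$ or on $X$, then $Y$ is constant within distance $1/15$ of $x$, and $Y(x)$ is a fixed point of $S$.
\end{theorem}

Theorems~\ref{thm:pls}, \ref{thm:paths} and~\ref{thm:tight}(b) follow by embedding either the system of Lemma~\ref{lem:normal} or a counter, see Appendix~\ref{app:lower}.

\section{An Algorithm with Small Backward Error}\label{sec:alg}
\subsection{Multipliers for local minima}
The algorithm produces a certificate of the following kind. It is the sufficient part of the usual multiplier condition \cite{GW}, and it needs no regularity.

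\begin{lemma}\label{lem:cert}
Let $x\in X$ have arguments $z_l$. Suppose that $\mu_{L+1}=1$, that $\lambda_l=W_{l+1}^\intercal\mu_{l+1}$ for $0\le l\le L$, that $x$ minimizes $\langle\lambda_0,\cdot\rangle$ on $X$, and that every neuron $(l,j)$ satisfies
\begin{equation}\label{eq:sign}
\lambda_{lj}=\mu_{lj}\ \text{ if }z_{lj}>0,\qquad \mu_{lj}=0\ \text{ if }z_{lj}<0,\qquad 0\le\mu_{lj}\le\lambda_{lj}\ \text{ if }z_{lj}=0 .
\end{equation}
Then $x$ is a local minimum of the network on $X$.
\end{lemma}
\begin{proof}
At every input, $\langle\mu_{l+1},z_{l+1}\rangle=\langle\lambda_l,h_l\rangle+\text{const}$. Summing over $l$ gives
\[
f=\text{const}+\langle\lambda_0,h_0\rangle+\sum_{l,j}\big(\lambda_{lj}\relu(z_{lj})-\mu_{lj}z_{lj}\big).
\]
By the assumptions, every term is locally minimal at $x$.
\end{proof}

\subsection{Description}
We treat the input $z_0=h_0\in X$ and all arguments $z_1,\dots,z_L$ as independent variables, as in the method of auxiliary coordinates \cite{CW}. Every neuron then has its own axis. Put
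\[
K=M/\sigma,\qquad \rho=K^{-8},\qquad \varepsilon=K^{-6},\qquad \eta=\rho\,\varepsilon^{L+1}/(6M^3).
\]
With $h_l=\relu(z_l)$ for $l\ge1$, define
\[
r_l=z_l-W_lh_{l-1}-b_l,\qquad \Phi(z)=W_{L+1}h_L+\frac1{2\rho}\sum_{l=1}^L\|r_l\|_2^2 .
\]
\begin{enumerate}
\item \emph{Initialization.} Compute $z$ by a forward pass at the input $0$.
\item \emph{Sweeps.} Visit each coordinate once. Replace its value $\xi^\circ$ by a minimizer $\xi$ of $\Phi+(\xi-\xi^\circ)^2/(2\rho)$, with $\xi\in[-3,3]$ for input coordinates. This amounts to minimizing at most two quadratics. Repeat until a sweep lowers $\Phi$ by at most $\eta^2/(2\rho)$.
\item \emph{Repair.} The last sweep gives multipliers that satisfy \eqref{eq:sign} exactly and the linear equations of Lemma~\ref{lem:cert} approximately. Change at most one row of each weight matrix to make these equations exact. Then change the biases so that $r=0$.
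\end{enumerate}
The repair divides by the largest multiplier of a layer, which may be tiny. Each layer therefore costs one factor $\varepsilon$ of accuracy, and this is the source of the exponent $O(L)$. The details are in Appendix~\ref{app:alg}.

\section{Discussion}\label{sec:discussion}
\subsection{First layer training}
A main application in \cite{HG} is the minimization of the L1 training loss over the first layer, with the other layers frozen. The bound on descent paths carries over.

\begin{corollary}
Let $L$ and $M$ be as in Theorem~\ref{thm:paths}. There are a network with at most $L+1$ hidden layers and size polynomial in $M$, one training pair, and initial first layer parameters with the following property. After any change of the pair and the frozen parameters by at most $M^{-19}$, every descent path to a local minimum of the L1 loss has at least $M^{cL}$ segments.
\end{corollary}
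\begin{proof}
Take a trainable layer with one input and $n_0$ outputs $h$. Feed $x=h-(4,\dots,4)$ into the network of Theorem~\ref{thm:paths}, absorbing the shift into the biases. Use the pair $(1,-1)$, and start with zero weights and biases $x^0+(4,\dots,4)$.

The allowed changes perturb $\theta$ by at most $(4M+1)M^{-19}\le\gamma$. While $x\in X$, it is a surjective affine function of the trainable parameters, and the loss is $f_{\theta'}(x)+\text{const}$ because $f_{\theta'}\ge-\Delta$. The proof of Theorem~\ref{thm:paths} shows that a descent path keeps $x$ in the interior of $X$, so that theorem applies.
\end{proof}

\subsection{Relation to other hardness results}
The closest result we know is due to Soltanalian \cite{Sol}. He shows that exact verification, a global problem, stays NP-hard under parameter noise, already for one hidden layer and constant noise. His proof preserves a large gap in the optimal value. No such gap is available for local minima, as explained in the introduction. Smoothed hardness is also known for learning networks \cite{DSV} and for Nash equilibria \cite{BBHR}.

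In local search, Michel and Scott \cite{MS} construct superpolynomial improving sequences for smoothed 3-FLIP, which a greedy pivot rule avoids. Theorem~\ref{thm:paths} covers all pivot rules, and Theorem~\ref{thm:pls} covers all algorithms. Without noise, testing local optimality of piecewise affine functions is co-NP-hard \cite{TS}, and local guarantees are hard to obtain in the oracle model \cite{KPS}.

Several ingredients of our construction are borrowed. Alternating between two registers is Krentel's technique \cite{Krentel}. Lexicographic costs appear in \cite{JPY,SchT}, and continuous embeddings of local search in \cite{HY,FGHS}. Restoring signals in every layer goes back to von Neumann \cite{vN}. The new step is Lemma~\ref{lem:priority}, which controls exponentially small derivatives under dense noise, together with an embedding in which it excludes all spurious local minima.

\subsection{Relation to gradient descent procedures}
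Gradient methods reach Goldstein stationary points of Lipschitz functions in polynomial time \cite{Zhang}. Such a point need not be near a local minimum. By Theorem~\ref{thm:pls}, closing this gap is PLS-hard at unbounded depth, even for perturbed networks. The same obstacle applies to interior point methods, whose usefulness for deep ReLU programming was questioned in \cite{HG}. Theorem~\ref{thm:tight}(a) offers a different guarantee that is polynomial at every fixed depth: an exact local minimum of a nearby network.

\section{Summary}
Inverse-polynomial noise makes a ReLU network regular, but it does not in general make its local minima easy to find. Two layers suffice to hold one digit of a potential, in a polynomially large base, under every sufficiently small inverse-polynomial perturbation. This gives PLS-hardness at polynomial depth and an unconditional bound $M^{\Omega(L)}$ for descent methods. For the backward error problem the complexity is $(M/\sigma)^{\Theta(L)}$ under Hypothesis (E).

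Our hard networks are designed by an adversary, their input dimension grows, and we have not optimized the exponent $17$. We do not decide whether the smoothed problem is polynomial at each fixed depth. By Theorem~\ref{thm:tight}(a), a superpolynomial lower bound on $X$ at fixed depth could not hold for all perturbations and would have to use the randomness of the noise.

\appendix
\section{Proofs and auxiliary results}\label{app}
\subsection{Perturbed networks}
\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
The widths and the number of layers are at most $M$. So $\|W_l'-W_l\|\le\gamma M$, and any product of norms of distinct perturbed matrices is at most $M(1+\gamma M)^M\le2M$. This gives the bounds on $|\partial Q|$ and $|\dot Q|$. It also bounds the perturbed neuron outputs by $2M(\|x\|+M(M+1))\le4M^3(1+\|x\|)$.

Each layer thus adds an error of at most $5\gamma M^4(1+\|x\|)$ to the arguments. The later unperturbed layers amplify it by at most $M$. The total is at most $5\gamma M^6(1+\|x\|)\le\Delta\max(1,\|x\|/3)$.

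The quantities $\dot Q$ and $\partial Q$ are computed with the same pattern. Each layer adds an error of at most $2\gamma M^2$ between them, for a total of at most $2\gamma M^4\le\Delta$.
\end{proof}

\subsection{Priority blocks}
\begin{proof}[Proof of Lemma~\ref{lem:priority}]
Call a channel \emph{alive} in a block if both of its neurons there are active. Call it \emph{dead} if it is present in the block and one of them is inactive.

\emph{Lifetimes.} A closed channel has an argument below $-a$ in block $1$, so it is dead there. A wide open channel has all arguments at least $a$, so it is alive in all its blocks.

A dead channel stays dead. Indeed, if $u$ is inactive in block $j$, its argument is at most $\Delta$. Then $e^{j'}\le j'a+\Delta$ for all $j'\ge j$, and $u$ has argument at most $\Delta-a<-\Delta$ in every later block. If $v$ is inactive, then $H=2$ and $e^{j'}\ge2-j'a-\Delta$ for all $j'\ge j$. The same conclusion then holds for $v$.

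Let $J$ be the last block in which some channel is alive, with $J=0$ if there is none. By (i), $J\ge k$.

\emph{Error in one block.} Let $D_j\le2M$ be the largest absolute derivative of a neuron in the second layer of block $j$, and let $D_0$ refer to the last front layer. Put $\zeta=3\gamma M$. In block $j$, the perturbation adds at most $\gamma MD_{j-1}$ to a derivative in the first layer. Derivatives in that layer are at most $2D_{j-1}$, so the perturbation adds at most $2\gamma MD_{j-1}$ in the second layer. Therefore
\begin{equation}\label{eq:rec}
\dot w^j=\kappa\dot A_{j-1}\pm\zeta D_{j-1},\qquad
\dot e^j=\begin{cases}\dot e^{j-1}\pm\zeta D_{j-1}&\text{if $e$ is alive in block $j$},\\ 0\pm\zeta D_{j-1}&\text{if $e$ is dead in block $j$}.\end{cases}
\end{equation}

\emph{Block $J$.} We claim that $\dot A_J\le-1/10$. If $J=0$, then $k=0$ and $\dot A_0\le-1/8+\Delta$. Let $J\ge1$. A channel that is alive in block $J$ was alive in all earlier blocks. It is therefore open, and its level is at least $J\ge k$. By (ii) and \eqref{eq:rec},
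\[
\dot e^J\le-\tfrac18+\Delta+2T\zeta M<0 .
\]
There is at least one such channel. Each dead channel contributes at most $2\zeta M$ to $\dot A_J$. Finally $|\dot A_{J-1}|\le2M^2$, so $\dot w^J\le2\kappa M^2+2\zeta M$. Adding these at most $M$ terms proves the claim.

\emph{Later blocks.} We show by induction on $j\ge J$ that
\begin{equation}\label{eq:cone}
\dot A_j<0\qquad\text{and}\qquad D_j\le20M|\dot A_j| .
\end{equation}
This holds for $j=J$. For $j>J$, all channels in block $j$ are dead, so $\dot A_j=\kappa\dot A_{j-1}\pm M\zeta D_{j-1}$. By induction,
\[
M\zeta D_{j-1}\le60\gamma M^3|\dot A_{j-1}|\le\tfrac\kappa2|\dot A_{j-1}| .
\]
Hence $\dot A_j\le\frac\kappa2\dot A_{j-1}<0$. Also $D_j\le\kappa|\dot A_{j-1}|+\zeta D_{j-1}\le2\kappa|\dot A_{j-1}|\le4|\dot A_j|$. This proves \eqref{eq:cone}.

The derivative of $f_{\theta'}$ is $\dot A_T\pm\gamma MD_T$, which is negative by \eqref{eq:cone}.
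\end{proof}

\subsection{Descent systems}
\begin{proof}[Proof of Lemma~\ref{lem:normal}]
A state is a triple $(P,P',i)$. Here $P$ and $P'$ assign bits to the inputs and gates of $\Gamma$, and $i<B$ is written in binary. Order the gates topologically and let $g'\le g$ be their number. The state is \emph{valid} if
\begin{itemize}
\item $P$ is a correct computation on a feasible input,
\item the input of $P'$ is the neighbour recorded in $P$, and
\item $i\le g'$ and the first $i$ gates of $P'$ are correct.
\end{itemize}
An invalid state has leading digit $1$ and all other digits $0$. A valid state has leading digit $0$, followed by the cost recorded in $P$ and the last digit $g'-i$.

The successor of an invalid state is a fixed valid state, built from the initial solution. A valid state is a fixed point if the neighbour recorded in $P$ equals the input of $P$. Otherwise, if $i<g'$, we correct gate $i+1$ of $P'$ and increase $i$. If $i=g'$, we pass to $(P',P'',0)$, where $P''$ has the neighbour recorded in $P'$ as its input and zeros elsewhere. Each of these moves gives a valid state of lower potential. In a fixed point, the input of $P$ is locally optimal.

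Validity and the fixed point test are conjunctions of $O(g)$ conditions on $O(\log B)$ bits each. Every bit of $S$ and every $V_{\ell k}$ depends only on these two tests and on $O(\log B)$ bits of the state. Writing all these functions in disjunctive normal form gives constant depth and size polynomial in $Bm$.
\end{proof}

\subsection{The embedding}
\begin{proof}[Proof of Theorem~\ref{thm:embed}]
We give a descent direction at every point that does not represent a fixed point.

\emph{Points with $\|x\|\ge3$.} Here $\omega\ge\|x\|-11/4\ge\|x\|/12$. Since $f_\theta\ge\omega$, Lemma~\ref{lem:perturb}(a) gives $f_{\theta'}\to\infty$.

Let $d$ move one coordinate $x_i$ of largest absolute value towards zero at rate $1$, and fix the others. This direction is feasible for $X$ if $x\in X$. One neuron of $\varphi_{5/2}(x_i)$, and all later neurons that carry $\omega$, have arguments at least $\|x\|/15$. The other neuron of $\varphi_{5/2}(x_i)$ has argument at most $-\|x\|$. By Lemma~\ref{lem:perturb}(a), $\partial\omega^T=-1$. Moreover $|\partial w^T|\le\kappa M^2$. The derivative of $f_{\theta'}$ is thus at most $-1+\kappa M^2+\Delta<0$.

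\medskip
From now on $\|x\|<3$. We assume $t\le0$. The case $t>0$ is the same with $p$ and $q$ exchanged and $t$ reversed.

\emph{A base direction.} Let $o_i=1$ if the perturbed neuron $\relu(x_i)$ inside $|x_i|$ has nonnegative argument at $x$, and $o_i=-1$ otherwise. If $d_i=o_i$, this neuron is active exactly when $o_i=1$, and so $\partial|x_i|=1$. In general $\partial|x_i|=d_i$ or $-d_i$. If $|x_i|>\Delta$, then $o_i=\sgn x_i$ and $\partial|x_i|=o_id_i$. We write $o_t$ and $d_t$ for the slider entries.

If a $\psi$-channel is open, its register coordinate has absolute value below $7/4$. So we can define $d^0$ by
\[
d^0_i=\begin{cases}-\sgn x_i&\text{if }|x_i|\ge2,\\ o_i&\text{if $x_i$ is a register coordinate whose $\psi$-channel is open},\\0&\text{otherwise.}\end{cases}
\]
An open $\psi$-channel whose coordinate moves as in $d^0$ has slope at most $-1/2$, for every $d_t\in[-1,1]$. All directions below have the following property.
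\begin{itemize}
\item[$(\star)$] No coordinate with $|x_i|\ge7/4$ moves away from zero, and every coordinate with $|x_i|\ge2$ moves towards zero at rate at least $1/4$.
\end{itemize}
Under $(\star)$, all neurons in $\varphi_{9/5}$ and $\varphi_{5/2}$ have nonpositive slope. If $\omega$ is open, some $|x_i|$ is at least $5/2+1/(4n_0)>5/2+\Delta$, and hence $\partial\omega\le-1/4$. So $\omega$ always satisfies condition (ii) of Lemma~\ref{lem:priority}.

\medskip
\emph{Case 1: some $\psi$-channel is wide open.} Apply Lemma~\ref{lem:priority} with $d=d^0$ and $k=m+2$.

\medskip
In the remaining cases all $\psi$-channels are below $\beta\le1/40$. Call a register \emph{readable} if all its entries have absolute value at least $1/15$. Then the two neurons in each rounding $\pi$ are both active or both inactive. Circuit outputs that depend only on readable registers therefore have the correct Boolean value and slope zero. Since $|p_i|>1/5$, the register $p$ is readable. If $t\ge-3/10$, then $|q_i|>3/40$ and $q$ is readable too. Put $y=[p]$ and $y'=[q]$.

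The channel $\nu$ is open only if $t\ge-1/4$ and $\chi=0$. In that case $\partial\nu=-\partial|t|$.

For $t\le-1/4$, the second neuron of $e_{\ell k}$ vanishes for every value of $V_{\ell k}(q)$. Then $e_{\ell k}=-1$ or $e_{\ell k}\ge3$, so the channel is closed. For $t>-1/4$,
\[
e_{\ell k}\ \begin{cases}=-1&\text{if }(V_{\ell k}(y),V_{\ell k}(y'))=(0,0),\\
\ge3&\text{if }(V_{\ell k}(y),V_{\ell k}(y'))=(1,1),\\
=1-\alpha_\ell t&\text{if }(V_{\ell k}(y),V_{\ell k}(y'))=(1,0),\\
=\max(1+\alpha_\ell t,-1)&\text{if }(V_{\ell k}(y),V_{\ell k}(y'))=(0,1).\end{cases}
\]
So $e_{\ell k}$ is open exactly if the two bits differ and $\alpha_\ell|t|\le1$, which forces $|t|\le1/8$. It is wide open if in addition $\alpha_\ell|t|\le1-\beta$. The two neurons of an open digit channel have arguments of absolute value at least $1$.

If $t\ge-1/5$ and $\chi=1$, then $V(y)\ne V(y')$. Let $\ell^*$ be the leading digit in which they differ. The digit channels above $\ell^*$ are closed. Call $d_t$ \emph{downhill} if $d_t=1$ and $V(y')<V(y)$, or $d_t=-1$ and $V(y)<V(y')$. For downhill $d_t$, all open digit channels of level $\ell^*$ have slope $-\alpha_{\ell^*}$.

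\medskip
\emph{Case 2: $t\ge-1/5$ and $\chi=0$.} Here $\nu\ge1/20$ is wide open. Take $d^0$ with $d_t=o_t$, and apply Lemma~\ref{lem:priority} with $k=m+1$.

\medskip
\emph{Case 3: $t\ge-1/5$, $\chi=1$ and $\alpha_{\ell^*}|t|\le1-\beta$.} A channel of level $\ell^*$ is wide open, and $\nu$ is closed. Take $d^0$ with downhill $d_t$, and apply Lemma~\ref{lem:priority} with $k=\ell^*$.

\medskip
\emph{Case 4: all other points.} If $t<-1/5$, all digit channels are closed. Otherwise $\chi=1$ and $\alpha_{\ell^*}|t|>1-\beta$. For $\ell<\ell^*$ this gives $\alpha_\ell|t|>(1+\frac1{3m})(1-\beta)>1$, so only digit channels of level $\ell^*$ can be open.

In both situations $t<-1/15$, so $\tau=0$ and $\partial\tau=0$. All neurons of $F(q,p,1-\tau)$ have argument at most $-1$. In each summand of $F(p,q,\tau)$, one argument is at least $1$ and the other is at most $-1$. With the target signs $\hat q_i=2S(y)_i-1$, we obtain
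\begin{equation}\label{eq:guide}
\partial G=-\tfrac18d_t-\sum_{i=1}^n\hat q_i\,d_{q_i}+2\sum_{i=1}^{n_0}\partial\varphi_{9/5}(x_i).
\end{equation}
A coordinate with $|q_i|\ge2$ that moves towards zero contributes at most $|d_{q_i}|-2|d_{q_i}|\le0$. Assume that $S(y)\ne y$. We verify the conditions of Lemma~\ref{lem:priority} for $k=0$.

\emph{Case 4a: $t<-1$, or $\hat q_iq_i\ge1/15$ for all $i$.} Take $d^0$ with $d_t=1$. The open $\psi$-channels have slope at most $-1/2$. If $t<-1$, then $\nu$, the $\psi^q_i$ and the digit channels are closed, and no $q_i$ moves away from zero. Otherwise $y'=S(y)$ and $\chi=1$. Then $\nu$ is closed, $d_t$ is downhill, and a coordinate $q_i$ that moves away from zero has $d_{q_i}=\hat q_i$. Either way \eqref{eq:guide} gives $\partial G\le-1/8$.

\emph{Case 4b: $t\ge-1$, and $\hat q_iq_i<1/15$ for some $i$.} Change $d^0$ by setting
\[
d_t=-1,\qquad d_{q_i}=\hat q_i/4,\qquad d_{q_j}=0\ \text{ for all }j\ne i\text{ with }|q_j|<2 .
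\]
Property $(\star)$ holds, because $q_i$ has the sign of $-\hat q_i$ if $|q_i|\ge7/4$. Open channels $\psi^p_j$ have slope $-1/2$. Open channels $\psi^q_j$ have slope at most $-1/2+1/4$. If $\nu$ is open, its slope is $-1$.

If a digit channel is open, then $\chi=1$ and $q$ is readable, so $q_i$ has the sign of $-\hat q_i$. Thus $y'\ne S(y)$, and adjacency forces $y=S(y')$. Hence $d_t=-1$ is downhill. Finally \eqref{eq:guide} gives $\partial G\le1/8-1/4$.

\medskip
A local minimum with $t\le0$ therefore belongs to Case 4 and has $S([p])=[p]$. It satisfies $t<-1/15$ and $|p_i|>1/5$ for all $i$, so $Y=[p]$ within distance $1/15$.
\end{proof}

\subsection{The lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:pls}]
Apply Lemma~\ref{lem:normal} with $m=N+2$ and the smallest power of two $B>g$, and then Theorem~\ref{thm:embed}. This proves the first statement.

For the second, sample the noise with $\sigma=M^{-18}$ and run the assumed algorithm. The noise exceeds $\gamma$ in some parameter with probability at most $2Me^{-M^2/2}$. So we obtain a solution of the PLS instance with probability at least $1/3$. Solutions can be checked, and we repeat until we find one.
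\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $m=\lfloor(L-L_1)/2\rfloor$, and let $B\ge m$ be any power of two. Embed the counter on $\{0,\dots,B^m-1\}$, written in binary, with $V(y)=y$ and $S(y)=\max(y-1,0)$. Decrementing has constant depth circuits of polynomial size, so this is a descent system. Let $x^0$ have all register entries equal to $1$ and $t=-1$. Then $Y(x^0)=B^m-1$, and all barriers are negative at $x^0$.

Suppose that some barrier is at least $1/20$ at $x\in X$, and compare \eqref{eq:f} at $x$ and $x^0$. The terms with $j\ge T-2$ contain only barriers and take their smallest possible values at $x^0$. One of the terms with $j=T-2$ is larger at $x$ by at least $\kappa^2(1/20-\beta)$. The remaining terms are nonnegative at $x$ and sum to at most $4M\kappa^3$ at $x^0$. Hence
\[
f_\theta(x)-f_\theta(x^0)\ge\kappa^2/40-4M\kappa^3>2\Delta,
\]
and so $f_{\theta'}(x)>f_{\theta'}(x^0)$.

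On the boundary of $X$ we have $\omega\ge1/4$. A descent path therefore stays in the interior of $X$, and all barriers stay below $1/20$ along it. Thus $|p_i|>1/5$ whenever $t\le0$, and $|q_i|>1/5$ whenever $t\ge0$. At $t=0$ the value $\chi$ is Boolean, and $\nu<1/20$ forces $\chi=1$.

On one segment of the path, the sets $\{t\le0\}$ and $\{t\ge0\}$ are intervals. The state $[p]$ is constant on the first and $[q]$ is constant on the second. If both are nonempty, they meet at a point where $[p]$ and $[q]$ are adjacent. So $Y$ changes by at most $1$ per segment.

By Theorem~\ref{thm:embed}, $Y=0$ at every local minimum. The path thus has at least $B^m-1\ge B^{m/2}$ segments. Since $M=(Bm)^C\le B^{2C}$, this is at least $M^{m/(4C)}$, and $m\ge L/3$ for large $L$. The smallest admissible $B$ is below $2m$, which makes $M$ polynomial in $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
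Fix a large $L$ and let $m=\lfloor(L-L_1)/2\rfloor$, so that $m-2\ge L/4$. Given an instance of the problem in (E), let $B$ be the smallest power of two above $\max(g,2^{N/(m-2)})$. Apply Lemma~\ref{lem:normal} and Theorem~\ref{thm:embed}, and put $\sigma=M^{-18}$. An algorithm for either problem then yields a solution of the instance.

We have $M/\sigma=(Bm)^{19C}$. For fixed $L$, a running time $O((M/\sigma)^{c'L})$ is therefore at most $2^{76Cc'N}$ times a polynomial in $g$. Building the network takes time $2^{O(N/L)}$ times a polynomial in $g$. For $c'=\delta/(76C)$ and large $L$, this contradicts (E).
\end{proof}

\subsection{The algorithm}\label{app:alg}
\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
\emph{Number of sweeps.} Let $R^2=\sum_l\|r_l\|_2^2$. The $z_l$ are the arguments of the network with biases $b_l+r_l$. So all $\|h_l\|$ and $|W_{L+1}h_L|$ are at most $2M^3+M^2R$. Initially $\Phi\le2M^3$, and $\Phi$ never increases. Hence $R^2/(2\rho)\le4M^3+M^2R$ throughout, which gives
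\[
R\le K^{-2}\le\sigma/2,\qquad \|h_l\|\le3M^3,\qquad \Phi\ge-3M^3 .
\]
The number of sweeps is thus $O(M^3\rho/\eta^2)=K^{O(L)}$.

To control bit lengths, round $z$ towards zero to $O(L\log K)$ binary places after every sweep but the last. With enough places this changes $\Phi$ by at most $\eta^2/(4\rho)$, so the bounds above persist. One sweep composes at most $M$ affine updates with rational coefficients and takes polynomial time.

\emph{Approximate multipliers.} At any $z$, put $\mu_l=-r_l/\rho$ for $1\le l\le L$, $\mu_{L+1}=1$ and $\lambda_l=W_{l+1}^\intercal\mu_{l+1}$. The one-sided derivatives of $\Phi$ in a coordinate $z_{lj}$ with $l\ge1$ are those of $\xi\mapsto\lambda_{lj}\relu(\xi)-\mu_{lj}\xi$. The gradient of $\Phi$ in $z_0$ is $\lambda_0$.

Consider the last sweep. Immediately after a coordinate has moved from $\xi^\circ$ to $\xi$, record
\[
\tilde\lambda_{lj}=\lambda_{lj},\quad\tilde\mu_{lj}=\mu_{lj}-\frac{\xi-\xi^\circ}\rho\quad\text{if }l\ge1,\qquad\quad
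\tilde\lambda_{0j}=\lambda_{0j}+\frac{\xi-\xi^\circ}\rho\quad\text{if }l=0 .
\]
Put $\tilde\mu_{L+1}=1$. Each update is an exact minimization, and the coordinate does not move again. So at the final $z$, the pairs $(\tilde\lambda_{lj},\tilde\mu_{lj})$ satisfy \eqref{eq:sign}, and $z_0$ minimizes $\langle\tilde\lambda_0,\cdot\rangle$ on $X$.

Each update lowers $\Phi$ by at least $(\xi-\xi^\circ)^2/(2\rho)$, so no coordinate moves by more than $\eta$ in the last sweep. We have $\|W_l\|\le M$ and $\|W_l^\intercal\|\le M^2$. The recorded values therefore differ from the final $\mu_l$ by at most $3M\eta/\rho$, and from the final $\lambda_l$ by at most $3M^3\eta/\rho$. Hence
\[
\|\tilde\lambda_l-W_{l+1}^\intercal\tilde\mu_{l+1}\|\le6M^3\eta/\rho=\varepsilon^{L+1}\qquad(0\le l\le L).
\]

\emph{Repair.} Let $k$ be the largest $l\in\{1,\dots,L\}$ with $\|\tilde\mu_l\|<\varepsilon^{L+1-l}$, and let $k=0$ if there is none. If $k\ge1$, set the following to zero: $\tilde\mu_k$, the entries $\tilde\lambda_{kj}$ with $z_{kj}>0$, and all multipliers of the layers below $k$, including $\tilde\lambda_0$. This preserves \eqref{eq:sign} and the condition on $z_0$. By \eqref{eq:sign}, it changes $\tilde\lambda_k$ by less than $\varepsilon^{L+1-k}$.

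Now the errors $E_l=\tilde\lambda_l-W_{l+1}^\intercal\tilde\mu_{l+1}$ vanish for $l<k$. For $l\ge k$ we have $\|E_l\|\le2\varepsilon^{L+1-l}$, and $\tilde\mu_{l+1}$ has an entry $\tilde\mu_{l+1,j}$ of absolute value at least $\varepsilon^{L-l}$. Add $E_l^\intercal/\tilde\mu_{l+1,j}$ to row $j$ of $W_{l+1}$. The new matrices $W'_l$ satisfy all linear equations of Lemma~\ref{lem:cert}, and no weight has changed by more than $2\varepsilon\le\sigma$.

Finally put $b_l'=z_l-W_l'h_{l-1}$ for $1\le l\le L$, and $b'_{L+1}=b_{L+1}$. This changes each bias by at most $R+2\varepsilon M\cdot3M^3\le\sigma$. The $z_l$ are now the arguments of the new network at the input $z_0$. By Lemma~\ref{lem:cert}, $z_0$ is a local minimum of that network on $X$.
\end{proof}

\end{document}
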